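# Game-theoretic Limits of Price Regulation: A Sharp Cost Threshold for Three Mobile Network Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Kim proposed ending the price war between two mobile network operators (MNOs) by limiting the number of price changes. Their regulated Cournot and Bertrand game has an equilibrium at every unit capacity cost $0<\gamma<1/4$, and the MNO that prices last invests the most. We determine how far this result extends to three MNOs, keeping their uniform user types, linear cost and fixed order of price changes. A pure subgame-perfect equilibrium exists if and only if $\gamma\ge\gamma^*\approx0.00945$, an explicit algebraic number. Its outcome is unique, all three capacities are equal, and the last mover charges the middle price. Below the threshold, a war with long jumps reappears in capacities. Hence no linear subsidy that leaves the cost positive raises pure-equilibrium user welfare to $0.12$ per user, whereas two MNOs approach $5/32$. With four or more investing MNOs and $\gamma\le1/28$, no pure equilibrium gives the last mover the highest price or the strictly largest capacity.

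**Index Terms.** Network economics, game theory, capacity competition, sequential pricing, regulation, lower bounds.

## I. Introduction

### A. Regulated Prices and Unregulated Investment

MNOs first build networks and then compete for users by price. In the model of Yu and Kim [1], price competition never settles: two MNOs undercut each other until one jumps to a high price, and the process restarts. Their remedy is to limit the number of price changes. Prices then settle at a Pareto-optimal point, and the preceding investment game has an equilibrium whenever the unit cost $\gamma$ lies in $(0,1/4)$. The regulator can therefore keep improving user welfare by subsidizing capacity.

### B. A Third Operator

The market that motivates [1] has three MNOs, while the analysis has two. The third MNO creates a new incentive. The most lucrative users have intermediate types, and the last mover may obtain them by staying no larger than the second mover, which then retreats to the expensive end of the market. So the last mover holds its capacity down. When capacity is cheap, this restraint invites a rival to build a large network for the users left over. We show that these incentives are compatible exactly down to a positive cost threshold.

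### C. Related Work

The demand model comes from Walrand's treatment [2] of Paris metro pricing. The closest work is [1], whose two pricing strategies for the first mover we adapt in Lemma 2. The related studies [3], [4] also have two MNOs.

Capacity choice followed by price competition goes back to Kreps and Scheinkman [5]. The idea of staying small and cheap so that a later mover does not undercut is the "judo economics" of Gelman and Salop [6]. Cracau and Franz [7] extend it to one dominant incumbent and several small entrants. For hard capacity constraints, Deneckere and Kovenock [8] determine who leads in price among two firms, and Tasnádi [9] does so among three, with capacities given. Harks and Schedel [10] obtain an essentially unique pure equilibrium in a different congestion model, in which capacities and prices are chosen together. We know of no earlier solution of the investment game of [1] with more than two MNOs.

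### D. Main Contribution of This Paper

All results concern pure strategies, uniform user types, a common linear cost, and a schedule of price changes fixed before investment.

- *Failure of the duopoly pattern.* If three or more MNOs invest, the last mover neither charges the most nor has the strictly largest network. We prove this at every cost for three MNOs, and for $\gamma\le1/28$ for any larger number (Proposition 1).
- *A sharp lower bound on the cost.* With three MNOs and $0<\gamma<1/4$, an equilibrium exists exactly when $\gamma\ge\gamma^*$. We give its unique outcome (Proposition 2).
- *A limit on subsidies.* Below $\gamma^*$ there is an explicit cycle of profitable capacity changes. The best user welfare attainable with three MNOs is less than with two (Propositions 3 and 4).

Sections II and III give the model. Section IV analyzes prices, and Section V analyzes investment.

## II. System Model

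We use the model of [1] with $n$ MNOs. There is a mass $M$ of users whose types $\alpha$ are uniform on $[0,1]$. MNO $i$ has capacity $k_i$, price $p_i\in[0,1]$, demand $d_i$ and quality of service $q_i=1-d_i/(k_iM)$. A user joins the cheapest MNO with $p_i\le\alpha\le q_i$, if there is one.

Call $t_i=1+k_i$ the *size* of MNO $i$. List the MNOs from the cheapest to the most expensive, which we call the *dearest*. MNO $i$ serves an interval $[1-s_i,q_i]$. Call $s_i$ its *start* and $1-q_i$ its *end*. Solving $q_i-(1-s_i)=k_i(1-q_i)$ gives

$$s_i=\min\{1-p_i,E\},\qquad 1-q_i=s_i/t_i, \tag{1}$$

where $E$ is the end of the preceding MNO, and $E=1$ for the cheapest. An MNO of size $1$ serves nobody and does not affect the others' demands.

We call $u_i=p_is_i$ the *unit revenue* of MNO $i$, and write

$$w(x)=x(1-x),\qquad W(x)=w(\min\{x,1/2\}),\qquad \rho(x)=w\Big(\frac1{1+x}\Big).$$

We often use $w(x)/t<w(x/t)$ for $t>1$ and $0<x\le1$.

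## III. Mobile Network Operator's Optimization Problem

In the Cournot stage the MNOs choose sizes $t_i\ge1$ simultaneously. The profit of MNO $i$, divided by $M$, is

$$\pi_i=(1-1/t_i)\,u_i-\gamma(t_i-1). \tag{2}$$

Nobody invests if $\gamma\ge1/4$, so we assume $0<\gamma<1/4$.

In the Bertrand stage the MNOs change prices in a fixed finite sequence. As in [1, Lemma 4], revenue is evaluated at the final prices, so only each MNO's last opportunity matters. We number the MNOs in the order of these opportunities.

In [1], an MNO undercuts by a negligible amount $\varepsilon$. We work at the limit $\varepsilon\to0$. Each mover chooses a *position*, meaning a price $p$ together with a rank among any equal prices already quoted. The *value* of a position in the current list is $p\min\{1-p,E\}$.

An *equilibrium* is a pure subgame-perfect equilibrium of the whole game. A *price equilibrium* is one of the Bertrand stage. A finite-horizon game of perfect information with compact metric action sets and continuous payoffs has a pure subgame-perfect equilibrium [11]. This applies to the Bertrand stage, since a position can be coded by a gap in the list and a relative location in that gap. Thus price equilibria exist for all sizes. We make no assumption about which one is selected.

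## IV. Bertrand Stage: Sequential Price Competition

In this section all sizes exceed $1$, so each MNO maximizes its unit revenue.

### A. Any Number of Operators

The following facts hold in a price equilibrium after any history.

- **(B1)** Since $p_i+s_i\le1$, we have $u_i\le w(s_i)$. The cheapest MNO receives $w(p_i)$. Adding an MNO never raises the value of a position.
- **(B2)** We have $u_n\ge u_i$, because MNO $n$ can rank just below MNO $i$ at the same price.
- **(B3)** The function $p\min\{1-p,E\}$ has a single peak, at $p=1-\min\{E,1/2\}$, of height $W(E)$. So MNO $n$ is in one of two states. It is *free* if it quotes this peak, and then $s_n=\min\{E,1/2\}$ and $u_n=w(s_n)$. It is *capped* if it quotes the price of its successor $j$, which is below the peak, and then $u_j\le u_n/t_n$.
- **(B4)** If MNO $j$ is cheapest and MNO $n$ comes next, then $p_j\le1/(1+t_j)$. Otherwise $W(p_j)>W((1-p_j)/t_j)$, and MNO $n$ would prefer to be cheapest.

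Put

$$T=t_1\cdots t_{n-1},\qquad L=\frac1{1+T},\qquad H=1-L=TL,\qquad c=LH=\rho(T).$$

**Lemma 1:** *In every price equilibrium:*

*(a) After any history, each MNO that has yet to move receives $u_i\ge c$.*

*(b) The dearest MNO has size at least $t_n$. If it is MNO $n$, then all $u_i=c$, and each start is $H$ divided by the product of the sizes of the cheaper MNOs.*

*(c) If MNO $n$ is not dearest, then $t_nL\le1/2$ and $u_n\ge w(t_nL)$. The first inequality is strict if MNO $n$ is capped.*

**Proof:** (a) Consider a list of $r$ of the first $n-1$ MNOs. Let $x_j\in[L,H]$ be $H$ divided by the product of its first $j$ sizes. Take the least $j\ge0$ such that $j=r$ or the $(j+1)$st price is at least $1-x_j$. By (1) and induction, the first $j$ MNOs leave an end of at least $x_j$. The price $1-x_j$, ranked just after them, has value $w(x_j)\ge c$. This proves the claim for MNO $n$.

Proceed backward, and fix $0<c'<c$. As the position rises, its value begins at $0$, is continuous within gaps, and jumps only downward. So there is a lowest position of value at least $c'$, and its value is $c'$. If the mover takes it, no later mover ranks below it, since each receives at least $c$. The mover thus secures $c'$. Let $c'\to c$.

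(b) By (a) and (B1), all starts lie in $[L,H]$. The dearest MNO $m$ satisfies $L\le s_m\le H/\prod_{j\ne m}t_j$, so $t_m\ge t_n$. If $m=n$, equality holds throughout and $u_n\le c$. Now apply (B2).

(c) The successor's start is at least $L$, so $s_n\ge t_nL$. This settles the free case. In the capped case, $1/4\ge u_n\ge t_nLH>w(t_nL)$, and $H>1/2$. ∎

### B. Three Operators

Let $n=3$ and $(t_1,t_2,t_3)=(a,b,z)$, so that $L=1/(1+ab)$. An *order* such as $(1,3,2)$ lists the MNOs from cheapest to dearest. Define

$$\sigma=\max\Big\{zL,\frac1{1+a}\Big\},\qquad P=\max\{L,1-a\sigma\},$$

$$\tau=w\Big(\frac1{z(1+b)}\Big),\qquad \theta=w\Big(\frac1{2bz}\Big)<\tau.$$

If $b\le z$, then $P=L$. If $b>z$, then $P=\min\{1-azL,\,1/(1+a)\}>L$. We also have

$$1+b\ge2z\ \Longrightarrow\ 1+ab>z(1+a)\ \Longrightarrow\ b>z,\ \ 1+ab>2z,\ \ \sigma=P=\tfrac1{1+a}. \tag{3}$$

The next three lemmas apply to every price equilibrium.

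**Lemma 2:** *(a) If $1+ab>2z$, then $u_1\ge w(P)$. (b) Always $u_1\ge\theta$. If $1+b<2z$, then $u_1\ge\tau$.*

**Proof:** (a) By Lemma 1 we may assume $b>z$. Let MNO 1 quote $p$ slightly below $P$, and put $E=(1-p)/a$. Then $p<\sigma<E<1/2$. If MNO 2 quotes $1-E/z$, the unique best reply of MNO 3 is $1-E$. So MNO 2 can obtain $w(E/z)>c$. It obtains less in each order in which MNO 1 is not cheapest:

- *Order $(2,1,3)$.* If $u_2>c$, then $s_2<H$ and $s_3<L$, contrary to Lemma 1(a). So $u_2\le c$.
- *Order $(2,3,1)$.* By (B2), $p_2s_2\le u_3\le ps_2/b$. Thus $p_2\le p/b<E/z$.
- *Order $(3,2,1)$.* MNO 3 is capped, so $u_2\le w(p)/z<w(E/z)$.
- *Order $(3,1,2)$.* Here $p_3=p$ and $s_2\le E/z$. Also $p_2<1-E$, since otherwise MNO 3 could obtain $w(E)>w(p)$. Hence $u_2<w(E)/z$.

So MNO 1 stays cheapest and receives $w(p)$. Let $p\to P$.

(b) Let MNO 1 quote $1-e$, where $e=1/(z(1+b))$ if $1+b<2z$, and $e=1/(2bz)$ otherwise.

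If MNO 2 quotes $y<1/(1+b)$, it stays cheapest, because MNO 3 can obtain $W((1-y)/b)>w(y)$ in the middle. If MNO 2 quotes $1-1/(2z)$, then MNO 3 quotes $1/2$. Therefore

$$u_3\ge u_2\ge\max\{\rho(b),\,w(1/(2z))\}.$$

Both rivals then have starts at least $\max\{1/(1+b),1/(2z)\}>e$, so both rank below MNO 1.

In order $(2,3,1)$, they leave the end $s_3/z\ge e$. In order $(3,2,1)$, (B3) gives $u_2\le w(1/(2z))$. This forces $1+b\ge2z$, and they leave the end $s_2/b\ge e$. In both cases MNO 1 receives $w(e)$. ∎

**Lemma 3:** *If MNO 2 is dearest, then $b\ge z$, $1+ab\ge2z$, the order is $(1,3,2)$, and*

$$u_1\le w(P),\qquad u_2=w(\sigma/z),\qquad u_3=w(\sigma).$$

**Proof:** The first two claims follow from Lemma 1.

Suppose the order is $(3,1,2)$. MNO 2 could rank just below MNO 1 at price $p_1$. MNO 3 would then either rank above MNO 2 or keep its price $\min\{p_1,1/2\}$. Either reply leaves MNO 2 at least $u_1$, so $u_2\ge u_1$.

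By (B3), $c\le u_1<w(p_3)$. Also $L\le s_2\le(1-p_3)/(az)$. Thus $L<p_3\le1-azL$, which gives $b>z$. Moreover $zL<1/2$: this follows from Lemma 1(c) if MNO 3 is capped, and from $p_3=1/2$ if it is free. Lemma 2(a) now gives $P<p_3\le1-azL$, so $P=1/(1+a)$. Then $s_2<P/z$ and $u_2<w(P)\le u_1$, a contradiction.

So the order is $(1,3,2)$. By (B4) and $s_3\ge zL$, the end of MNO 1 is at least $\sigma$. Hence $p_1\le1-a\sigma=P$. If $\sigma<1/2$, Lemma 2(a) forces $p_1=P$. If $\sigma=1/2$, MNO 3 is free by Lemma 1(c). Either way $s_3\le\sigma$, so $u_3\le w(\sigma)$ and $u_2\le w(\sigma/z)$.

If $\sigma=zL$, Lemma 1 gives the reverse inequalities. Otherwise $p_1=\sigma=1/(1+a)$, and $u_3\ge u_1=w(\sigma)$. MNO 2 can then quote $1-\sigma/z$. Both best replies of MNO 3, undercutting MNO 1 and quoting $1-\sigma$, leave the end $\sigma/z$. So $u_2\ge w(\sigma/z)$. ∎

**Lemma 4:** *If MNO 1 is dearest, then $u_1\le\min\{u_2,\tau\}$. Moreover:*

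*(a) If $1+b<2z$, then $u_1=\tau$ and $u_2=u_3=\rho(b)$.*

*(b) If $1+b\ge2z$, then $u_1\le w(1/(2b))$, and either $u_3\le\rho(b)$ or $u_1=\theta$.*

**Proof:** *Order $(3,2,1)$.* Suppose $p_2<1/2$, so that $p_3=p_2$ and $u_2=w(p_2)/z$. If $p_2<p_1$, a small rise in $p_2$ improves the cheapest gap for MNO 3 and improves no other gap. MNO 3 still undercuts, and MNO 2 gains. If $p_2=p_1$, then $u_1\le1/(4bz)<\theta$, contrary to Lemma 2.

Hence $p_2\ge p_3=1/2$ and $s_1\le1/(2bz)$. By Lemma 2, $u_1=\theta$ and $1+b\ge2z$. MNO 2 could move up to just below MNO 1 without changing the reply of MNO 3, so $u_2\ge u_1$.

*Order $(2,3,1)$.* By (B4), $p_2\le1/(1+b)$. From $p_2s_2\le u_3\le p_3s_2/b$ we get $bp_2\le p_3\le p_1$. If $u_3>u_2$, MNO 2 could raise its price slightly and stay cheapest. Hence

$$u_1\le u_3=u_2=w(p_2)\le\rho(b).$$

Suppose $p_2=1/(1+b)$. Then MNO 3 is free, $p_3=b/(1+b)$, and $u_1\le\tau$. If $1+b>2z$, MNO 2 would gain by quoting $1-1/(2z)<p_1$. If $1+b=2z$, then $z(1+b)\ge2b$, which gives (b). If $1+b<2z$, Lemma 2 gives (a).

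Suppose $p_2<1/(1+b)$. Then MNO 3 is capped and $u_1\le u_2/z<\tau$, so $1+b\ge2z$. It remains to show $u_1\le w(1/(2b))$, which is clear if $p_2\le1/(2b)$.

Otherwise let $y=bp_2$, so that $1/2<y<b/(1+b)$ and $y\le p_1$. If MNO 2 quotes $y$ below MNO 1, then MNO 3 quotes $1/2$, and MNO 2 receives $\min\{w(y),y/(2z)\}$. Since $w(y)>u_2$, we must have $y/(2z)\le u_2$. Therefore

$$u_1\le u_2/z\le 2p_2(1-p_2)^2/b.$$

The function $p(1-p)^2$ has its maximum on $[0,1]$ at $1/3$ and decreases afterward. If $b\ge3/2$, the bound is at most $8/(27b)\le w(1/(2b))$. If $b<3/2$, it is at most its value at $p_2=1/(2b)$, namely $w(1/(2b))(2b-1)/b^2\le w(1/(2b))$. ∎

## V. Cournot Stage: Capacity Competition

Profits need not be continuous in the sizes. However, if a differentiable lower bound on an investing MNO's profit is tight at its equilibrium size, the bound must be stationary there. We use two instances.

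- **(C1)** If all sizes near $t_i$ give MNO $i$ at least its equilibrium unit revenue $u_i$, then $u_i=\gamma t_i^2$.
- **(C2)** If $i<n$ and $u_i=c$, then Lemma 1(a) gives

$$\gamma=\frac c{t_i^2}\big(1-(t_i-1)\kappa\big),\qquad \kappa=H-L=\frac{T-1}{T+1}. \tag{4}$$

For fixed $c$ and $\kappa$, the right side of (4) strictly decreases in $t_i$ while it is positive. So all MNOs satisfying (4) have the same size.

### A. Failure of the Duopoly Pattern

**Lemma 5:** *Let the sizes be $(t,\dots,t,z)$ with $1<z<t$. Suppose $n=3$, or $n\ge4$ and $t^{n-2}\ge t+1$. Then MNO $n$ is not dearest in any price equilibrium.*

**Proof:** Suppose it is. By Lemma 1(b), the others have prices $Lt^j$ and starts $H/t^j$ for $0\le j\le n-2$.

From this list delete one MNO other than the cheapest, and replace the cheapest price by some $y\ge L$ close to $L$. In the new list every MNO after the first starts at its predecessor's end. Indeed, it suffices that $Lt^{j+1}\le1-H/t^j$ for $1\le j\le n-3$, and by convexity

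$$t^{j+1}+t^{n-1-j}\le t^2+t^{n-2}\le1+t^{n-1}.$$

The new list has end $E=(1-y)/t^{n-2}\le tL<1/2$. Since $z<t$, we have $E/z>y$ for $y$ close to $L$.

Suppose MNO $n-1$ faces this list and quotes $1-E/z$. MNO $n$ can obtain $w(E)$, so it chooses to be neither cheapest nor dearest. In any other gap it starts at its predecessor's end, which changes $E$ to $E/z$. So after this list $u_n\ge u_{n-1}\ge w(E/z)>w(y)$, and neither of the last two movers becomes cheapest.

If MNO $n-1$ is not cheapest in the supposed outcome, it faces such a list with $y=L$ and can obtain more than $c$. If it is cheapest, MNO $n-2$ can create such a list by quoting $y>L$, and receives $w(y)>c$. Both contradict Lemma 1(b). ∎

**Proposition 1:** *Let $n=3$, or let $n\ge4$ and $\gamma\le1/28$. In an equilibrium in which all MNOs invest, MNO $n$ is not dearest and does not have the strictly largest capacity.*

**Proof:** By Lemma 1(b), the first claim implies the second. Suppose MNO $n$ is dearest. By (C2), the others have a common size $t$. Since $(t-1)\kappa<1$ and $T\ge t^2$, we have $t<3$.

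We check the hypothesis of Lemma 5 for $n\ge4$. Let $\varphi=(1+\sqrt5)/2$. If $t^{n-2}<t+1$, then $t<\varphi$ and $T<\varphi^3$. Hence $c>1/(4\varphi)$ and $\kappa<1/\varphi$, and (4) gives $\gamma>1/(4\varphi^4)>1/28$, which is excluded.

By Lemmas 5 and 1(c), sizes increasing to $t$ guarantee MNO $n$ profits approaching $(1-1/t)w(tL)-\gamma(t-1)$. Its present profit is at most $(\sqrt c-\sqrt\gamma)^2$, the maximum of (2) at unit revenue $c$. It therefore suffices to deduce from (4) that

$$(1-1/t)\,w(tL)-\gamma(t-1)>(\sqrt c-\sqrt\gamma)^2. \tag{5}$$

Put $r=t\sqrt{\gamma/c}$, so that $0<1-r<1-r^2=(t-1)\kappa$. The left side of (5) minus the right side equals

$$\frac ct\Big[(t-1)^2\Big(1-\frac tT\Big)-(1-r)^2\Big].$$

As $\kappa^2=1-4c$, this is positive if $t\le4cT=4H^2$. That inequality holds because $H\ge t^2/(1+t^2)$ and, for $1<t<3$,

$$4t^3-(1+t^2)^2=(t-1)(1+t+3t^2-t^3)>0.\qquad∎$$

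### B. Characteristics of the Three-Operator Market

From now on $n=3$.

**Lemma 6:** *In every equilibrium all three MNOs invest.*

**Proof:** By (2), it suffices to show that an inactive MNO, entering with a size tending to $1$, secures a limiting unit revenue above $\gamma$.

With no active rival it obtains $1/4$. A single active rival of size $x$ satisfies $\gamma=1/(4x^2)$ by (C1). Lemma 1 for two MNOs then gives the entrant at least $\rho(x)\ge1/(4x)>\gamma$.

Suppose two rivals are active, with sizes $x$ and $y$ in order of moves. By (B3) and (B4), the earlier has unit revenue at most $v=\max\{\rho(x),w(1/(2y))\}$. Its profit is nonnegative, so $v>\gamma$.

If MNO 3 enters, then (3) and Lemma 2 give $u_3\ge u_1\ge\max\{\rho(a),\theta\}\to v$. If MNO 1 or 2 enters, it receives at least $c\to\rho(x)$. This suffices unless $1+x>2y$, so assume that inequality.

- If MNO 1 enters, (3) and Lemma 2 give $u_1\ge\rho(a)\to1/4$.
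- If MNO 2 enters, eventually $b<z$ and $u_1\ge\tau>c$. By Lemma 1(b), MNO 1 is dearest. Lemma 4(a) gives $u_2=\rho(b)\to1/4$. ∎

**Lemma 7:** *MNO 1 is not dearest in any equilibrium.*

**Proof:** Suppose it is.

*Case 1 $(1+b<2z)$.* By Lemmas 2 and 4 and (C1), $u_1=\tau=\gamma a^2$. From $\tau\ge c$ we get $z(1+b)\le1+ab$. Thus $z<a$ and $1+ab>2z$, and Lemma 2(a) gives $w(P)\le\tau$.

As a function of $a$, the number $P<1/2$ has a negative left derivative. If $w(P)=\gamma a^2$, then $(1-1/a)w(P)-\gamma(a-1)$ also has a negative left derivative, and MNO 1 gains by shrinking. Hence $w(P)<\tau$.

This strict inequality persists when $z$ rises slightly. By Lemmas 1–4, MNO 1 then stays dearest and MNO 3 keeps $u_3=\rho(b)$. Since $\rho(b)>\tau>\gamma z^2$, MNO 3 gains.

*Case 2 $(1+b\ge2z)$.* By (3), $b>z$, and every size $a'>1$ gives MNO 1 a unit revenue of at least $\rho(a')$. Lemma 4 then yields $1+a\ge z(1+b)$ and $1+a\ge2b$. Hence $a>bz$ and $1+ab>b(1+b)$.

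Let MNO 3 move to a size slightly above $b$. At the new sizes $u_1\ge\tau>c$, so MNO 1 is dearest by Lemma 1(b). Lemma 4(a) gives MNO 3 the unit revenue $\rho(b)$. Its equilibrium profit must therefore satisfy

$$\pi_3\ge(1-1/b)\rho(b)-\gamma(b-1). \tag{6}$$

Since $\pi_1\ge0$, we have $\rho(b)>u_1\ge\gamma a>\gamma bz$. If $u_3\le\rho(b)$, the right side of (6) exceeds $\pi_3$ by at least $(b-z)(\rho(b)/(bz)-\gamma)>0$. So Lemma 4(b) leaves only $u_1=\theta$.

By Lemma 2(b) and (C1), $\gamma=\theta/a^2<1/(4(2b-1)^2)$. Using $u_3\le1/4$ in (6) gives

$$\frac{b-1}{(1+b)^2}\le\frac{z-1}{4z}+\gamma(b-z). \tag{7}$$

- *If $b\le5/2$:* The right side of (7) increases in $z$ up to $z=(1+b)/2$. Substituting this value gives $\gamma\ge(3-b)/(2(1+b)^2)$. This contradicts the upper bound on $\gamma$, because with $k=b-1\le3/2$,
$$2(3-b)(2b-1)^2-(1+b)^2=k(10+7k-8k^2)>0.$$
- *If $b>5/2$:* Then $a>4$ and $\gamma<1/64$. MNO 1 could choose size $3$, so $\pi_1\ge1/8-2\gamma$. Thus $1/8\le\theta(1-2/a+3/a^2)\le\theta$, which gives $bz<7/2$. Hence $b<7/2$ and $z<7/5$. The left side of (7) is at least $6/49$, while the right side is below $1/14+5/128<6/49$. ∎

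**Lemma 8:** *In every equilibrium, MNO 2 is dearest, $a=b=z$, and (4) holds for this common size.*

**Proof:** MNO 2 is dearest by Proposition 1 and Lemmas 6 and 7. So Lemma 3 applies.

Suppose $1+ab>z(1+a)$. At all nearby sizes, (3) and Lemma 2 give $u_3\ge u_1\ge\rho(a)>c$, so MNO 3 is not dearest. Lemmas 3 and 4 then give $u_2\ge w(1/(z(1+a)))$. The bounds on $u_2$ and $u_3$ are tight at the equilibrium, and (C1) yields

$$\gamma b^2=w\Big(\frac1{z(1+a)}\Big)<\rho(a)=\gamma z^2.$$

This contradicts $b\ge z$. Hence $\sigma=zL$ and $u_2=c$. So MNO 2 satisfies (4), and $c>\gamma b^2\ge\gamma z^2$.

Suppose $b>z$ and $1+ab>2z$. After a small rise in $z$ we still have $u_1\ge w(P)>c$, so MNO 3 is not dearest. By Lemma 1(c), its unit revenue does not fall. As $u_3>\gamma z^2$, it gains.

Suppose $b>z$ and $1+ab=2z$. Then $a<(2z-1)/z<b$. We have $u_1\le w(P)$, whereas at slightly larger $a$, Lemma 2 guarantees $w(P)$ with $P=1-az/(1+ab)$. The derivative in $a$ of the guaranteed revenue $(1-1/a)w(P)$ is

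$$\frac{w(P)}{a^2}-\Big(1-\frac1a\Big)(1-2P)zL^2\ \ge\ \frac c{a^2}\big(1-(a-1)\kappa\big)\ >\ \gamma.$$

The first inequality uses $L\le P<1/2$ and $z<b$. The second uses $a<b$ and (4) for MNO 2. So MNO 1 gains by growing.

Thus $b=z$. Then $P=L$ and $u_1=c$, and (C2) gives $a=b$. ∎

For a common size $t$, equation (4) reads

$$\gamma=\Gamma(t):=\frac{1-(t-1)\kappa}{(1+t^2)^2}=\frac{t(1+2t-t^2)}{(1+t^2)^3}. \tag{8}$$

The middle expression shows that $\Gamma$ decreases strictly from $1/4$ to $0$ on $[1,1+\sqrt2]$. It is negative for larger $t$. Define

$$\begin{aligned}S(t)={}&t^{13}+7t^{12}+10t^{11}-12t^{10}-47t^9-71t^8-79t^7\\&-61t^6-35t^5-21t^4-5t^3-5t^2-t-1.\end{aligned}$$

Its coefficients change sign once, so it has exactly one positive root, $t^*\approx2.1218$. Put $\gamma^*=\Gamma(t^*)\approx0.00945$.

**Proposition 2:** *Let $n=3$ and $0<\gamma<1/4$. An equilibrium exists if and only if $\gamma\ge\gamma^*$. Every equilibrium has $k_1=k_2=k_3=t-1$, where $t>1$ solves (8), and*

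$$(p_1,p_3,p_2)=\Big(\frac1{1+t^2},\ 1-\frac t{1+t^2},\ \frac{t^2}{1+t^2}\Big). \tag{9}$$

*Given these capacities, the prices are Pareto-optimal for the MNOs.*

**Proof:** *The outcome.* Lemma 8 fixes the sizes. At these sizes, any list that gives every MNO at least $c$ must have the starts $H,tL,L$. Lemma 3 gives $(u_1,u_2,u_3)=(c,c,w(tL))$, and (9) follows. Each MNO receives the upper bound $w(s_i)$, so no Pareto improvement exists. The profit of MNOs 1 and 2 is

$$\pi_0=\frac{2t^2(t-1)^2}{(1+t^2)^3}.$$

*These prices form a price equilibrium.* Let $\tau_0=w(1/(t(1+t)))<c$, and take any price equilibrium at $(t,t,t)$. By Lemmas 1, 3 and 4, it gives $u_1=c$.

After $p_1=L$, MNO 2 cannot obtain more than $c$. Otherwise, by (B2), both later movers would receive more than $c$ and rank above MNO 1, yet the dearest would have a start of at most $L$. Quoting $H$ obtains $c$, since the unique reply is $1-tL$. We may therefore reset the choice of MNO 2 after $p_1=L$ to $H$, and then reset the choice of MNO 1 to $L$. The result is a price equilibrium with outcome (9). At all other sizes select any price equilibrium.

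*Deviations of MNO 3.* A size $z>t$ yields $u_3=c$, which is unprofitable by (5). For $z<t$, Lemmas 1, 3 and 4 give $u_3\in\{c,w(\sigma),\rho(t)\}$. Here Lemma 4(b) cannot apply, since (3) would give $u_1\ge\rho(t)>\tau$. All three values are at most $w(tL)$. As $w(tL)>\gamma t^2$, shrinking is unprofitable.

*Deviations of MNOs 1 and 2.* If MNO 1 chooses size $x>1$, Lemmas 1–4 give it exactly

$$\max\{\rho(xt),\tau_0\}. \tag{10}$$

If MNO 2 chooses $x$, MNO 1 cannot be dearest, because $t(1+x)>1+tx$ gives $\tau<c$. Lemmas 1 and 3 then bound $u_2$ by (10).

The derivative of $(1-1/x)\rho(xt)$ is $t(1+2t-xt)/(1+xt)^3$. It decreases strictly while positive and equals $\gamma$ at $x=t$. So the first term of (10) yields a profit of at most $\pi_0$, attained only at $x=t$. The second yields at best $(\sqrt{\tau_0}-\sqrt\gamma)^2$ if $\tau_0>\gamma$, and no positive profit otherwise. Consequently, an equilibrium exists if and only if

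$$\sqrt{\tau_0}\le\sqrt\gamma+\sqrt{\pi_0}. \tag{11}$$

*The threshold.* Rewrite (11) as $\tau_0-\gamma-\pi_0\le2\sqrt{\gamma\pi_0}$, and multiply by $t^2(1+t)^2(1+t^2)^3/(t-1)$. This gives

$$R(t):=1+2t^2+6t^4+7t^5+t^6-t^7\le\sqrt{8t^7(1+t)^4(1+2t-t^2)}.$$

We have $R>0$ on $[1,3]$, and expansion shows

$$R(t)^2-8t^7(1+t)^4(1+2t-t^2)=(t-1)S(t).$$

So (11) holds exactly when $t\le t^*$, that is, when $\gamma\ge\gamma^*$. ∎

### C. Capacity War with Long Jumps

**Proposition 3:** *Let $0<\gamma<\gamma^*$, and let $t$ and $\tau_0$ be as above. Put $B=\sqrt{\tau_0/\gamma}$ and $Z=(1+tB)/(1+t)$. Use the prices (9) at $(t,t,t)$ and any price equilibrium elsewhere. Then each step of the cycle of sizes*

$$(t,t,t)\to(t,B,t)\to(t,B,Z)\to(t,t,Z)\to(t,t,t)$$

*strictly raises the profit of the MNO that moves.*

**Proof:** Since (11) fails, size $B$ with unit revenue $\tau_0$ earns more than $\pi_0$. Hence $\tau_0>\rho(tB)$, which gives $t<Z<B$.

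At the second and third profiles, $\sigma=P=1/(1+t)$ and $u_1\ge\rho(t)>\max\{c,\tau\}$. So MNO 2 is dearest at both. By Lemma 3, $u_3=\rho(t)$ at both, while $u_2$ equals $\tau_0$ and $\rho(tB)$ respectively.

The first step is thus profitable. The second is profitable because $\rho(t)>\tau_0=\gamma B^2$. At $(t,t,Z)$ every MNO receives $\rho(t^2)$. The third step is profitable because $x=t$ is the unique best size under the unit revenue $\rho(xt)$. The fourth is profitable by (5). ∎

### D. Role of the Regulator

As in [1], the regulator shifts $\gamma$ by a tax or subsidy per unit of capacity. User welfare is the sum of $\alpha-p_i$ over all subscribers.

**Proposition 4:** *With three MNOs, the largest equilibrium user welfare over all net costs $\gamma>0$ is attained at $\gamma^*$. Divided by $M$, it equals*

$$\tfrac12\,(1-1/t^*)^2\,\big(1-\rho((t^*)^2)\big)\approx0.119.$$

**Proof:** Under (9), MNO $i$ serves an interval of length $(1-1/t)s_i$ that begins at its own price. Welfare per user is therefore

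$$\tfrac12(1-1/t)^2(H^2+t^2L^2+L^2)=\tfrac12(1-1/t)^2\big(1-\rho(t^2)\big).$$

This increases in $t$, and Proposition 2 allows exactly $1<t\le t^*$. For $\gamma\ge1/4$ welfare is zero. ∎

For comparison, let $\gamma\to0$ in the duopoly equilibrium of [1, Proposition 3]. The prices tend to $1/4$ and $3/4$, and the intervals served tend to $[1/4,3/4]$ and $[3/4,1]$. Welfare per user tends to $5/32\approx0.156$. A third MNO thus lowers the supremum of equilibrium user welfare by about 24%.

## VI. Conclusions

With uniform user types and a fixed schedule of price changes, the regulation of Yu and Kim supports a pure equilibrium among three MNOs exactly down to the cost $\gamma^*$. Above that cost and below $1/4$, the three MNOs build equal networks and the last mover serves the middle of the market. Below it, no selection of pure price equilibria makes investment stable, which limits what capacity subsidies can achieve. For four or more investing MNOs and $\gamma\le1/28$, we have excluded the duopoly pattern, but we have not determined when other equilibria exist. Mixed and approximate equilibria are also outside our results.
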